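\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\ep}{\epsilon_{\mathrm{p}}}
\newcommand{\de}{\delta_{\mathrm{p}}}
\newcommand{\GAP}{\mathcal{GAP}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}

\title{The Limits of Output Perturbation for Sketch Based\\ Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far output perturbation can go in making fast PCA solvers differentially private. Gilad-Bachrach and Gonen analyzed this method for an exact solver, and proposed using it with solvers that never form the covariance matrix, such as Frequent Directions. We determine the best possible outcome for the buffered (``fast'') and the merged forms of that sketch.

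We construct streams of length $n$ in which one row acts on a sketch of rank $\ell$ as $\Omega(n/\ell)$ rows would. The construction works for every buffer of at least two rows and, once $\ell$ exceeds an absolute constant, for every merge tree. We deduce that under an eigengap $\gamma$, the best $(\ep,\de)$-private post-processing of the sketch estimates the leading eigenvector with error
\[
\Theta\Big(\min\Big\{1,\ \frac{\sqrt{d\min\{d,\ln(1/\de)\}}}{\ep\gamma\ell}\Big\}\Big),
\]
however large $n$ is. The lower bound holds even for mechanisms that are told the exact eigengap and the exact smooth sensitivity. Mechanisms that see only the sketch also have non-vanishing error on i.i.d.\ data.
\end{abstract}

\section{Introduction}
\emph{Differential privacy} limits the influence that any one record may have on the distribution of a published result (\cite{DR}). The least intrusive way to obtain it is \emph{output perturbation}, in which an existing algorithm is run unchanged and its answer is randomized afterwards. The price is set by the sensitivity of the algorithm that is actually run, which may exceed that of the quantity it approximates.

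\emph{Principal component analysis} (PCA) of large datasets is usually approximate. A standard tool is the Frequent Directions sketch (\cite{Lib,GLPW}), which reads the data once, stores $O(\ell)$ vectors, and approximates the covariance matrix to within $1/\ell$. To save time it is run with a buffer, and to distribute the work its sketches are merged.

Gilad-Bachrach and Gonen (\cite{GG}) showed how to perturb the exact leading eigenvector so that, given an eigengap, the error vanishes as the sample grows. Their motivation was that the same post-processing could be attached to fast solvers, and Frequent Directions is one of those they name.

Our contribution is an example showing that for the buffered and merged sketches, no private post-processing has vanishing error. A suitable stream amplifies the effect of a single row until it is as large as the approximation error of the sketch. Consequently nothing improves, by more than a constant factor, on treating that entire error as sensitivity.

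\subsection{Problem Definition}
A \emph{stream} is a sequence $S=(x_1,\ldots,x_n)$ of rows in the unit ball of $\reals^d$. We write
\[
\Sigma(S)=\sum_{i=1}^n x_ix_i^\top,\qquad
\GAP(S)=\frac{\lambda_1(\Sigma(S))-\lambda_2(\Sigma(S))}{n},\qquad
\Gamma(S)=(x_i^\top x_j)_{i,j\le n}.
\]
Matrix norms are spectral. For unit vectors, $\sin(y,v)=\|(I-yy^\top)v\|$.

A \emph{solver} $\cA$ maps $S$ to a positive semidefinite (PSD) matrix $\cA(S)$, the \emph{sketch}. A \emph{plain} mechanism $\cM$ is a randomized map from $\cA(S)$ to a unit vector $\tilde u(S)$. An \emph{informed} mechanism also receives the Gram matrix $\Gamma(S)$. It therefore knows every rotation invariant function of the stream, including the true eigengap and the local and smooth sensitivities (\cite{NRS}) of the solvers below. We ask for two properties.

\medskip\noindent$\boldsymbol{r}$\textbf{-accuracy on $S$:} with probability at least $3/4$ we have $\sin(\tilde u(S),v)\le r$, where $v$ is the leading eigenvector of $\Sigma(S)$.

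\medskip\noindent$\boldsymbol{(\ep,\de)}$\textbf{-differential privacy:} call $S,S'$ \emph{neighbors} if they differ in at most one row.\footnote{A replacement is a deletion followed by an insertion, so up to constants our lower bounds also apply to the neighboring relation of \cite{GG}.} For all neighbors and all events $E$,
\begin{equation}\label{eq:dp}
\Pr[\tilde u(S)\in E]\le e^{\ep}\Pr[\tilde u(S')\in E]+\de .
\end{equation}

Throughout, $\ep\in(0,1)$, $0\le\de\le10^{-5}\ep^2$, and
\[
\nu:=\frac{\sqrt{d\min\{d,\ln(1/\de)\}}}{\ep}.
\]
In the pure case $\de=0$ this is $d/\ep$.

\section{Algorithms and Main Result}
Let $M_+$ denote the symmetric matrix $M$ with its negative eigenvalues set to zero. Frequent Directions is built from the \emph{shrink} operation
\[
\Sh_\ell(M)=(M-\lambda_{\ell+1}(M)I)_+ ,
\]
whose output has rank at most $\ell$. Algorithm~\ref{alg:fd} gives the two solvers we study. The fast algorithm of \cite{GLPW} uses a buffer of about $\ell$ rows.\footnote{We shrink at fixed positions. The pseudocode in \cite{GLPW} shrinks whenever no zero row is left, which lengthens the first batch and can postpone a shrink on degenerate inputs. Our theorems concern the fixed schedule.} Running the buffered solver with $b=\ell$ on several machines and merging the results in any order is an instance of the merged solver.

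\begin{algorithm}[h]
\caption{Buffered and merged Frequent Directions}\label{alg:fd}
\begin{algorithmic}
\STATE \textbf{Buffered:} Cut $S$ into batches of $b$ consecutive rows and set $B=0$.
\STATE \quad For each batch in turn, set $B\leftarrow\Sh_\ell(B+\sum_{x\in\text{batch}}xx^\top)$. Return $B$.
\STATE \textbf{Merged:} Fix a full binary tree with $n/\ell$ leaves, and assign $\ell$ rows to each leaf.
\STATE \quad A leaf holds $\sum xx^\top$, summed over its rows.
\STATE \quad A node whose children hold $B_1,B_2$ holds $\Sh_\ell(B_1+B_2)$. Return the matrix at the root.
\end{algorithmic}
\end{algorithm}

In all three theorems, $d\ge\max\{2\ell,480\}$ and $\cA$ is one of the following, where $C$ and $\ell_0$ are absolute constants:
\begin{enumerate}
\item the buffered solver, with any $\ell\ge1$, any $b\ge2$, and $n\ge C(\ell+b\ln b)$ a multiple of $b$;
\item the merged solver, with any $\ell\ge\ell_0$, any tree, and $n\ge C\ell$ a multiple of $\ell$.
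\end{enumerate}

\begin{theorem}\label{thm:sens}\textbf{(Main theorem: sensitivity)}
There is an absolute constant $c\in(0,10^{-3}]$ with the following property. Let $B$ be any PSD matrix of rank at most $\ell$ and trace at most $n/2$, and let $x$ be any vector with $\|x\|^2\le cn/\ell$. Then there are neighbors $S,S'$ such that
\[
\cA(S)=B,\qquad \cA(S')=\Sh_\ell(B+xx^\top),\qquad \|\Sigma(S)-B\|\le\|x\|^2/c .
\]
In particular, the maximum of $\|\cA(S)-\cA(S')\|$ over neighbors is $\Theta(n/\ell)$. For the buffered solver one may take $c=10^{-3}$.
\end{theorem}

\begin{theorem}\label{thm:worst}\textbf{(Main theorem: worst case)}
Let $\gamma\in(0,1/10]$. The infimum of those $r$ for which some $(\ep,\de)$-private mechanism is $r$-accurate on all streams with $\GAP(S)\ge\gamma$ is
\[
\Theta\Big(\min\Big\{1,\frac{\nu}{\gamma\ell}\Big\}\Big).
\]
This holds both for plain and for informed mechanisms.
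\end{theorem}

\begin{theorem}\label{thm:iid}\textbf{(Main theorem: stochastic case)}
Let $\cM$ be a plain $(\ep,\de)$-private mechanism. Let $\cD$ be any distribution on the ball of radius $1/\sqrt2$, and let $v$ be a leading eigenvector of $\mathbb{E}_{\cD}[xx^\top]$. Suppose that for every orthogonal matrix $O$, we have $\sin(\tilde u(OS),Ov)\le r$ with probability at least $3/4$ over $S\sim\cD^n$ and $\cM$. Then
\[
r=\Omega(\min\{1,\nu/\ell\}).
\]
\end{theorem}

Without privacy, the leading eigenvector of the sketch has error $O(1/(\gamma\ell))$. Privacy thus multiplies the sketching error by $\nu$, and more data does not help. In the pure case $\nu>\ell$, so the error is bounded below by a constant for every sketch size up to $d/2$.

\section{Related Work}
Private PCA with access to the full covariance matrix has been studied through the exponential mechanism (\cite{CSS,KT}) and input perturbation (\cite{DTTZ}). Output perturbation is used in \cite{GG} and later in \cite{CXZ,dON}, in each case on exact eigenvectors. Our results do not affect guarantees proved for exact solvers. They concern the proposal in \cite{GG} to substitute a fast one. The noise in \cite{GG} vanishes on a point mass as $n$ grows, so by Theorem~\ref{thm:iid} that mechanism is not private for large $n$ when it is fed by Algorithm~\ref{alg:fd}.

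The closest work concerns the Misra--Gries sketch, which is Frequent Directions for rows that are coordinate vectors. Chan et al.\ (\cite{CLSX}) showed that its sensitivity does not depend on $n$. Lebeda and T\v{e}tek (\cite{LT}) privatized it with noise of the same order as for an exact histogram, and also treated merging. They stress the difference between the sensitivity of a function and that of an algorithm approximating it. Theorem~\ref{thm:sens} shows that for matrices, with buffering or merging, this difference is as large as it can be. We know of no published lower bound on the sensitivity of these solvers that grows with $n$. The consistency studied in \cite{WZ} is a different notion, as it compares outputs at consecutive times on a single stream.

Another line of work obtains privacy in small space by adding noise inside an iterative solver (\cite{HP,LKJO,GKTY}) or by using random linear sketches (\cite{Upa}). These methods are outside our model.

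Several of our ingredients are known. Calibrating noise to an approximation guarantee, as our upper bound does, is the idea of \cite{BGMZ,Tet}, and the random sign is from \cite{GG}. The factor $\nu$ is familiar from lower bounds for linear queries (\cite{HT,SU}), and Lemma~\ref{lem:loc} is a version of those bounds for directions. Lemma~\ref{lem:kato} is a form of the classical fact that the matrix absolute value is not Lipschitz in the spectral norm, uniformly in the dimension (\cite{Kato,Dav}). We follow the usual proof by triangular truncation.

\section{Analysis}
We first collect some properties of the shrink operation and derive the upper bound. We then build two amplifiers and fit them into the solvers. The last part turns sensitivity into lower bounds on accuracy.

\subsection{Background on Frequent Directions}
The map $\Sh_\ell$ commutes with orthogonal conjugation and with positive scaling, and it fixes PSD matrices of rank at most $\ell$. We call $\lambda_{\ell+1}(M)$ the \emph{threshold} of the shrink. A shrink with threshold $\theta$ removes a PSD matrix of norm $\theta$ and trace at least $(\ell+1)\theta$. Summing over all shrinks gives the guarantee of \cite{Lib,GLPW}:
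\begin{equation}\label{eq:fd}
0\preceq\Sigma(S)-\cA(S)\preceq\frac{n}{\ell+1}I .
\end{equation}
We use two further identities.

\medskip\noindent\textbf{Telescoping.} On PSD matrices supported on a subspace $F$ of dimension $j+1$, the map $\Sh_j$ subtracts a multiple of the projector $I_F$. Hence for such $M,H$,
\begin{equation}\label{eq:tel}
\Sh_j(\Sh_j(M)+H)=\Sh_j(M+H),
\end{equation}
and the two thresholds on the left add up to the one on the right.

\medskip\noindent\textbf{Padding.} Let $\Pi$ be a projector of rank $\ell-1$. Let $M\succeq0$ be supported on its kernel and $Z\succeq\lambda_2(M)\Pi$ on its range. Then $\lambda_{\ell+1}(M+Z)=\lambda_2(M)$, so
\begin{equation}\label{eq:pad}
\Sh_\ell(M+Z)=\Sh_1(M)+Z-\lambda_2(M)\Pi .
\end{equation}

The upper bound uses only the error guarantee.

\begin{lemma}\label{lem:upper}
Suppose that a solver satisfies $0\preceq\Sigma(S)-\cA(S)\preceq\Delta I$ for all $S$. Then $\|\cA(S)-\cA(S')\|\le\Delta+1$ for all neighbors. Furthermore, some plain $(\ep,\de)$-private mechanism is $\frac{45(\Delta+1)\nu}{\gamma n}$-accurate whenever $\GAP(S)\ge\gamma$.
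\end{lemma}
\begin{proof}
For neighbors, $\|\Sigma(S)-\Sigma(S')\|\le1$, and the two error matrices differ by at most $\Delta$ in norm. This proves the first claim.

Let $B,B'$ be symmetric, with leading eigenvectors $u,u'$ and with gaps $g,g'$ between their top two eigenvalues. By Weyl's inequality, $|g-g'|\le2\|B-B'\|$ and
$g\sin(u,u')\le\|(\lambda_1(B)I-B)u'\|\le2\|B-B'\|$. Therefore
\begin{equation}\label{eq:gu}
\min_{\pm}\|gu\pm g'u'\|\le\sqrt2\,g\sin(u,u')+|g-g'|\le5\|B-B'\| .
\end{equation}
The mechanism computes $g,u$ from the sketch and returns the direction of $\xi gu+z$, where $\xi$ is a random sign. Put $s=5(\Delta+1)$. If $d\le\ln(1/\de)$, the noise $z$ has density proportional to $\exp(-\ep\|z\|/s)$. Otherwise its coordinates are independent centered Gaussians of standard deviation $2s\sqrt{\ln(1/\de)}/\ep$.

By \eqref{eq:gu}, the signs on two neighbors can be coupled so that the vectors $\xi gu$ are within distance $s$. Privacy follows from the triangle inequality in the first case, and from the Gaussian mechanism (\cite[Theorem A.1]{DR}) in the second. In both cases $\mathbb{E}\|z\|\le2s\nu$. Applying \eqref{eq:gu} to $\Sigma(S)$ and $\cA(S)$ gives $\gamma n\sin(\tilde u,v)\le5\Delta+\|z\|$, and Markov's inequality finishes the proof.
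\end{proof}

For an exact solver, $\Delta=0$ and the error is $O(\nu/(\gamma n))$. One might hope for the same rate with Frequent Directions, because on coordinate vectors both solvers have constant sensitivity.\footnote{Suppose $M,M'$ are diagonal and the diagonal entries of $M-M'$ lie in an interval $J$. The thresholds differ by some $\theta\in J$. After the shrink, the diagonal differences lie in $J-\theta$, which has the same length and contains $0$.} Our example must therefore use matrices that do not commute.

\subsection{Amplifying a Single Row}
We follow two runs that start in different states and receive the same PSD \emph{batches} $H$. Each run updates its state by $B\leftarrow\Sh_\ell(B+H)$.

\begin{definition}\textbf{(Split states)}
Two states are \emph{$D$-split} if one of them is $0$ and the other is $Dvv^\top+\mu\Pi$, where $v$ is a unit vector, $\Pi$ is a projector of rank $\ell-1$ with $\Pi v=0$, and $D\le\mu\le2D$.
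\end{definition}

Rows are bounded, so a large matrix has to arrive in pieces. To \emph{deliver} $H$ is to supply any sequence of nonnegative multiples of $H$ that sum to $H$. To \emph{load} $H$ is to supply any sequence of PSD batches that sum to $H$. We load only when both states plus $H$ have rank at most $\ell$, so that loading simply adds $H$. A delivery or a load is a \emph{phase}, and its \emph{size} is $\|H\|$.

The first amplifier sends a strong direction together with a weak one. The weak direction sets the threshold in one run and has no effect on the other.

\begin{lemma}\label{lem:slow}\textbf{(Slow round)}
From $D$-split states, one load of rank $\ell-1$, one delivery of rank two and one delivery of rank one, each of size at most $D$, lead to $D'$-split states with $\frac{33}{32}D\le D'\le\frac{17}{16}D$. The outcome does not depend on how the phases are cut into batches.
\end{lemma}
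\begin{proof}
Let $\kappa=1/16$. In the kernel of $\Pi$ choose a plane $F$ containing $v$ and a unit vector $w\perp F$. Let $x,y$ be an orthonormal basis of $F$ with $x$ at angle $\pi/6$ from $v$. The three phases are
\[
D\Pi,\qquad D(xx^\top+\kappa ww^\top),\qquad(1-\kappa)Dyy^\top .
\]
After the first phase, both runs have weight at least $D$ on $\Pi$. We will see that in each run the later thresholds sum to at most $D$. By \eqref{eq:pad}, it therefore suffices to follow $\Sh_1$ on the kernel of $\Pi$.

Consider the run that started at $0$. A batch $h(xx^\top+\kappa ww^\top)$ has threshold $\kappa h$, so the second phase ends at $(1-\kappa)Dxx^\top$. By \eqref{eq:tel}, the third phase ends at $0$. The thresholds sum to exactly $D$, so the weight on $\Pi$ also returns to $0$.

For the other run, let $G_\sigma=Dvv^\top+\sigma xx^\top$. Its smaller eigenvalue on $F$ is
\[
f(\sigma)=\tfrac12\big(D+\sigma-\sqrt{D^2+D\sigma+\sigma^2}\big).
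\]
This function is concave, so on $[0,D]$ we have $f'\ge f'(D)=\frac12(1-\frac{\sqrt3}{2})>\kappa$.

We claim that once batches of total size $\sigma$ have arrived in the second phase, the state is $G_\sigma-f(\sigma)I_F$. This holds for $\sigma=0$. After adding a further batch of size $h$, the smaller eigenvalue on $F$ is $f(\sigma+h)-f(\sigma)\ge\kappa h$. It is therefore the threshold, the direction $w$ is discarded, and the claim follows by induction.

By \eqref{eq:tel}, the third phase ends at $\Sh_1(G)$, where
\[
G=G_D+(1-\kappa)Dyy^\top=G_{\kappa D}+(1-\kappa)DI_F .
\]
This state has rank one and norm $D'=D\sqrt{1+\kappa+\kappa^2}$, so $\kappa D/2\le D'-D\le\kappa D$. The thresholds sum to $\lambda_2(G)=((3-\kappa)D-D')/2\le D$. The new weight on $\Pi$ is
\[
\mu'=\mu+D-\lambda_2(G)=\mu+\tfrac12(\kappa D+D'-D).
\]
Thus $D'-D\le\mu'-\mu\le\frac32(D'-D)$, which gives $D'\le\mu'\le2D'$.
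\end{proof}

In a balanced tree a row passes through only $\log_2(n/\ell)$ shrinks, which is too few for slow rounds. The second amplifier obtains a large gain from four large batches.

\begin{lemma}\label{lem:kato}
There are an integer $k$, a symmetric $X\in\reals^{2k\times2k}$ and a projector $Y\in\reals^{2k\times2k}$ of rank $k$, such that $X$ and $X+Y$ each have exactly $k$ positive eigenvalues and
\[
\lambda_1\big((X+Y)_+-X_+\big)\ge32 .
\]
\end{lemma}
\begin{proof}
By Hilbert's inequality, the $k\times k$ matrix with entries $1/(i-j)$ off the diagonal and $0$ on it has norm at most $\pi$. Testing on the all-ones vector shows that its lower triangular part has norm at least $\ln k-1$. Every matrix of norm at most one is a convex combination of orthogonal matrices. So for large $k$, some orthogonal $W$ has a lower triangular part (diagonal included) of norm greater than $64$.

Let $\alpha_i=q^{2i+1}$, $\beta_j=q^{2j}$ and $\tilde W_{ij}=W_{ij}\,\alpha_i/(\alpha_i+\beta_j)$. As $q\to\infty$, the matrix $\tilde W$ tends to that triangular part. Fix $q$ with $\|\tilde W\|>64$, and put
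\[
X_0=\mathrm{diag}(\alpha_1,\ldots,\alpha_k,-\beta_1,\ldots,-\beta_k),\qquad
Y=\frac12\begin{pmatrix}I&W\\W^\top&I\end{pmatrix}.
\]
The derivative of a $C^1$ matrix function at a diagonal matrix is entrywise multiplication by the divided differences of the function (\cite[Theorem V.3.3]{Bha}). Since $X_0$ is invertible, this applies to $M\mapsto M_+$ at $X_0$. As $s\to\infty$,
\[
(sX_0+Y)_+-(sX_0)_+=s\big[(X_0+Y/s)_+-(X_0)_+\big]\longrightarrow
\frac12\begin{pmatrix}I&\tilde W\\\tilde W^\top&0\end{pmatrix}.
\]
The top eigenvalue of the limit is at least $\|\tilde W\|/2>32$. Take $X=sX_0$ with $s$ large.
\end{proof}

Fix such $k,X,Y$, and set $\ell_0=2k+1$, $t=\|X\|$ and $C_0=4t+2$.

\begin{lemma}\label{lem:fast}\textbf{(Fast round)}
Let $\ell\ge\ell_0$. From $D$-split states, four batches, each of rank at most $\ell$ and norm at most $C_0D$, lead to $D'$-split states with $D'\ge32D$.
\end{lemma}
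\begin{proof}
Let the states be $0$ and $E$. Since $D\le\|E\|\le2D$, we may rescale to $\|E\|=1$, use batches of norm at most $2t+1$, and aim for $D'\ge32$.

Choose a projector $P$ of rank $\ell$ with $PE=0$, which is possible since $d\ge2\ell$. Embed $\reals^{2k}$ isometrically as a subspace $V$ so that $P=Y+P_2$, where $P_2$ is a projector of rank $\ell-k$ orthogonal to $V$. Choose a unit vector $w$ orthogonal to $V$ and $P_2$.

The first batch is $P+tP_2$. The state $0$ becomes $Y+(t+1)P_2$. In the other run the threshold is $1$, and the state becomes $tP_2$.

The second batch is $X+tI_V+tww^\top$, which is PSD and has rank at most $2k+1$. In each run at most $\ell$ eigenvalues now exceed $t$, and at least $\ell+1$ are $t$ or more. Both thresholds are therefore $t$, and the states become
\[
B'=(X+Y)_++P_2\qquad\text{and}\qquad B=X_+ .
\]

The third batch is $\beta Q-B$, where $\beta=\|B\|$ and $Q$ is a projector of rank $\ell+1$ whose range contains $V$. This batch is PSD and annihilates the leading eigenvector of $B$, so its rank is at most $\ell$. The state $B$ becomes $\Sh_\ell(\beta Q)=0$. The other becomes $E'=\Sh_\ell(M)$, where $M=\beta Q-B+B'$. Lemma~\ref{lem:kato} gives $\lambda_1(M)\ge\beta+32$. Since $B'$ has rank at most $\ell$, Weyl's inequality gives $\lambda_{\ell+1}(M)\le\beta$. Hence $32\le\|E'\|\le\|M\|\le2t+1$.

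The fourth batch is $\|E'\|P'$, where $P'$ is a projector of rank $\ell$ with $P'E'=0$. It sends $E'$ to $0$ and $0$ to $\|E'\|P'$. These states are $\|E'\|$-split.
\end{proof}

The last step concentrates the difference in one direction.

\begin{lemma}\label{lem:clean}
From $D$-split states, at most three phases of size at most $2D$ lead to the states $0$ and $D''yy^\top$, with $y$ a unit vector and $D''\ge D$. One phase is a load of rank at most $\ell-1$, and the others are deliveries of rank at most two.
\end{lemma}
\begin{proof}
If $\ell=1$ there is nothing to do. Otherwise, let $a=\mu-D$ and let $y$ be a unit vector orthogonal to $v$ and $\Pi$. Deliver $avv^\top+\mu yy^\top$. By \eqref{eq:tel}, the states become $avv^\top+\mu yy^\top$ and $0$.

Next load $a\Pi'$, where $\Pi'$ is a projector of rank $\ell-1$ with $\Pi'y=y$ and $\Pi'v=0$. Finally deliver $aI_{F'}$, where $F'$ is a plane orthogonal to $v$ and $\Pi'$. By \eqref{eq:pad}, each batch $hI_{F'}$ has threshold $h$ in both runs and is itself discarded. This removes weight $a$ from $\Pi'$ in both runs, and from $v$ in the first. The states $\mu yy^\top$ and $0$ remain.
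\end{proof}

\subsection{Sensitivity of Buffered and Merged Sketches}
For the buffered solver, a \emph{prefix} is an initial sequence of batches. For the merged solver, it is the set of rows below a node. In both cases the prefix determines a state.

\begin{lemma}\label{lem:prefix}
Some prefix of at most $n/4$ rows can be filled in two ways, differing in one row, so that the resulting states are $0$ and $Dyy^\top$, with $\|y\|=1$ and $D\ge cn/\ell$.
\end{lemma}
\begin{proof}
\textbf{Buffered solver.} We complete unfinished batches with zero rows. Start with the rows $e_1,\ldots,e_\ell$, followed by $e_{\ell+1}$ in one run and by $0$ in the other. This takes at most $\ell+b$ rows and gives $1$-split states. Apply slow rounds until the split reaches $D_*=n/(1000\ell)\ge1$, and then apply Lemma~\ref{lem:clean}.

We count the rows. Since $b\ge2$, a batch can be any PSD matrix of rank at most two and norm at most $\lfloor b/2\rfloor\ge b/3$. A delivery of size $h$ thus takes at most $3h+b$ rows, or $h+b$ if its rank is one. A load of size $h$ takes at most $(\ell-1)\lceil h\rceil+b$ rows. At a split $D\ge1$, a slow round therefore takes at most $4\ell D+3b$ rows, and Lemma~\ref{lem:clean} takes at most $6\ell D+3b$.

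There are $O(\ln n)$ rounds, their starting splits sum to at most $33D_*$, and the last split is at most $\frac{17}{16}D_*$. The total is at most $140\ell D_*+O(b\ln n)$, which is below $n/4$ when $C$ is large.

\medskip\noindent\textbf{Merged solver.} Walk from the root to a leaf, always entering a child with the most leaves. Number the nodes of this path from the bottom. Let $N_j$ be the number of leaves below node $j$, so $N_0=1$, and let $N=n/\ell$. At step $j$ the path absorbs a subtree with $s_j=N_j-N_{j-1}\le N_{j-1}$ leaves.

That subtree can supply any PSD batch $H$ of rank at most $\ell$ and norm at most $s_j$. Indeed, let each of its leaves hold $H/s_j$, so that all thresholds inside it are zero. Steps that we do not use supply the zero batch.

Put $e_{\ell+1}$ or $0$ in the bottom leaf, together with zero rows, and put $e_1,\ldots,e_\ell$ in its sibling. The states at node $1$ are then $1$-split, and $N_1=2$. Declare node $1$ a \emph{checkpoint}. After a checkpoint $i$, the next one is the first $j$ with $N_j\ge16N_i$. Note that $N_j<32N_i$.

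Let $\eta^{-1}=32\cdot345\,(32+C_0)$. We show by induction that the states at each checkpoint $i$ can be made $D$-split for some $D\ge\eta N_i$. This holds for $i=1$. If $D\ge32\eta N_i$, nothing has to be done before the next checkpoint $j$. Otherwise it suffices to multiply the split by at least $32$. Call a step $m\in(i,j]$ \emph{large} if $s_m\ge C_0D$, and \emph{small} otherwise.

If there are at least four large steps, apply Lemma~\ref{lem:fast}. If not, let $\sigma$ be the sum of $s_m$ over the small steps. Each large step at most doubles the number of leaves, so $16N_i\le N_j\le8(N_i+\sigma)$. Hence
\[
\sigma\ge N_i>\frac{D}{32\eta}=345\,(32+C_0)D .
\]
Since $(33/32)^{115}>32$, at most $115$ slow rounds bring the split to $32D$ or more. They consist of at most $345$ phases, each of size at most $32D$. Carry these out one after another on the small steps. Each phase uses steps whose sizes sum to at most $32D+C_0D$, so there is enough room. This completes the induction.

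Let $i$ be the last checkpoint with $N_i\le N/4000$, which exists if $C\ge8000$. Then $N_i\ge N/128000$, and so $D=\Omega(n/\ell)$. On the other hand, \eqref{eq:fd} and Lemma~\ref{lem:upper}, applied to the subtree of node $i$, give $D\le N_i+1\le2N_i$. The phases of Lemma~\ref{lem:clean} thus have size at most $4N_i$. One that starts at a node with $N'\ge N_i$ leaves ends at a node with at most $2(N'+4N_i)\le10N'$ leaves. All three are complete at a node with at most $1000N_i\le N/4$ leaves.
\end{proof}

\begin{proof}[\textbf{Proof (of Theorem~\ref{thm:sens})}]
Take the prefix of Lemma~\ref{lem:prefix}. Multiply its rows by $\|x\|/\sqrt D\le1$ and rotate them, so that the states are $0$ and $xx^\top$. These fillings begin $S$ and $S'$, respectively.

The matrix $B$ is a sum of at most $\tr B+\ell\le3n/4$ terms $zz^\top$, with $z$ in the range of $B$ and $\|z\|\le1$. Fill the remaining positions of both streams with these rows and with zeros. In the merged solver, a subtree that contains only such rows returns their exact sum. Both runs now stay in one subspace of dimension $\ell+1$. By \eqref{eq:tel}, they end at $B$ and $\Sh_\ell(B+xx^\top)$.

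The matrix $\Sigma(S)-B$ is the contribution of a prefix whose sketch is $0$. By \eqref{eq:fd}, its norm before scaling is at most $n/\ell\le D/c$. After scaling it is at most $\|x\|^2/c$. Finally, $B=0$ shows that the sensitivity is at least $cn/\ell$, and Lemma~\ref{lem:upper} bounds it by $1+n/(\ell+1)$.
\end{proof}

\subsection{Optimal accuracy under an eigengap assumption}
Call two distributions \emph{close} if they satisfy \eqref{eq:dp} in both directions, and \emph{linked} if both are close to a third.

\begin{lemma}\label{lem:loc}
Let $\cV$ be a subspace of dimension at least $d/2$. Let $(P_w)$ be a measurable family of distributions on the unit sphere of $\reals^d$, indexed by the unit vectors of $\cV$. Suppose that:
\begin{enumerate}
\item $P_w$ and $P_{w'}$ are linked whenever the angle between $w$ and $w'$ is at most $\phi$, where $\phi>0$;
\item for uniformly random $w$ and $y\sim P_w$, we have $\sin(y,w)\le r$ with probability at least $1/2$.
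\end{enumerate}
Then $r=\Omega(\min\{1,\phi\nu\})$.
\end{lemma}
\begin{proof}
We may assume $0<r\le1/2$. We may also assume $y\in\cV$, since projecting onto $\cV$ and normalizing does not increase $\sin(y,w)$. (A zero projection is replaced by any unit vector of $\cV$.) Put $\rho=\min\{\pi/4,\phi/\ep\}$ and $\zeta=4\de/\ep$. Chaining $2\lceil1/\ep\rceil\le4/\ep$ instances of \eqref{eq:dp} gives
\begin{equation}\label{eq:group}
P_{w'}(E)\le e^4\big(P_w(E)+\zeta\big)\qquad\text{whenever $w,w'$ are at angle $\rho$.}
\end{equation}

Replace $P_w$ by the law of $O^\top y$, where $O$ is a uniformly random orthogonal map of $\cV$ and $y\sim P_{Ow}$. This preserves \eqref{eq:group}. Under $P_w$ we can now write
\[
y=\pm(w\cos\Theta+W\sin\Theta),\qquad\Theta\in[0,\pi/2],\qquad\Pr[\sin\Theta\le r]\ge1/2,
\]
where $W$ is uniform on the unit sphere of $\cV\cap w^\perp$ and independent of $\Theta$. Any fixed coordinate of $W$ equals $\sin\Psi$, where $\Psi$ has density proportional to $\cos^p\psi$ on $[-\pi/2,\pi/2]$ and $p=\dim\cV-3$. Let $T(a)=\Pr[\Psi\ge a]$, and set
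\[
L=\min\{p,\ln(1/\zeta)\},\qquad a=\tfrac14\sqrt{L/p},\qquad\tau=\min\{\tfrac12,\tfrac{\rho}{4r}\},\qquad\beta=a+\tau<\pi/3 .
\]
Our standing assumptions give $p\ge237$ and $\zeta\le\min\{e^{-10},\sqrt{\de}\}$. Hence $L\ge10$, $\sqrt{pL}>48$ and $\sqrt{pL}=\Omega(\ep\nu)$.

In orthonormal coordinates on $\cV$, take $w=e_1$ and $w'=e_1\cos\rho+e_2\sin\rho$. Consider the event
\[
E=\{y:\ \mathrm{sign}(y_1)\,y_2>\tan\beta\cdot\|(y_3,y_4,\ldots)\|\},
\]
which is invariant under $y\mapsto-y$. Under $P_w$ it forces $W_2>\sin\beta$, so $P_w(E)\le T(\beta)$.

Under $P_{w'}$, let $\sin\Psi$ be the coordinate of $W$ along $e_2\cos\rho-e_1\sin\rho$, and take the plus sign in $y$. Suppose that $\sin\Theta\le r$ and $\Psi\ge a$. Then $\Theta\le\pi/6$ and $\rho\le\pi/4$, so $y_1>0$ and
\[
y_2=\cos\Theta\sin\rho+\sin\Theta\cos\rho\sin\Psi>\rho/2+\sin\Theta\sin\Psi .
\]
Here we used $\cos\Theta\sin\rho\ge0.77\rho$ and $\sin\Theta\,(1-\cos\rho)\le0.2\rho$. Also $\|(y_3,y_4,\ldots)\|=\sin\Theta\cos\Psi$, and
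\[
\sin\Theta\,(\tan\beta\cos\Psi-\sin\Psi)=\sin\Theta\,\frac{\sin(\beta-\Psi)}{\cos\beta}\le2r\tau\le\rho/2 .
\]
So $y\in E$. Thus $P_{w'}(E)\ge T(a)/2$, and \eqref{eq:group} yields
\begin{equation}\label{eq:tail}
T(a)\le2e^4\big(T(a+\tau)+\zeta\big).
\end{equation}

On $[a,\pi/2)$ the derivative of $\ln\cos$ is at most $-a$, so $T(a+\tau)\le e^{-pa\tau}T(a)$. Moreover, $\cos\psi\ge e^{-\psi^2}$ on $[a,2a]$ and $\cos\psi\le e^{-\psi^2/2}$ on $[-\pi/2,\pi/2]$. Therefore
\[
T(a)\ge\frac{ae^{-4pa^2}}{\sqrt{2\pi/p}}=\frac{\sqrt L}{4\sqrt{2\pi}}\,e^{-L/4}\ge4e^4e^{-L}\ge4e^4\zeta .
\]
Substituting both estimates in \eqref{eq:tail} gives $pa\tau\le\ln(4e^4)<6$, that is, $\tau<24/\sqrt{pL}<1/2$. Hence $\tau=\rho/(4r)$, and $r>\rho\sqrt{pL}/96=\Omega(\min\{1,\phi\nu\})$.
\end{proof}

We need one more observation. Let $v,w$ be unit vectors with $(v^\top w)^2\ge1/2$, and let $\bar v=(2ww^\top-I)v$. Since $v+\bar v=2(v^\top w)w$, every unit vector $y$ satisfies
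\begin{equation}\label{eq:refl}
\sqrt2\,\sin(y,w)\le\sin(y,v)+\sin(y,\bar v).
\end{equation}
We can now prove the two remaining theorems.

\begin{proof}[\textbf{Proof (of Theorem~\ref{thm:worst})}]
The upper bound is Lemma~\ref{lem:upper} with $\Delta=n/(\ell+1)$. For the lower bound, let $\cM$ be an informed private mechanism that is $r$-accurate on all streams of gap at least $\gamma$.

Fix a projector $\Pi$ of rank $\ell-1$ with kernel $\cV$, and unit vectors $u,z\in\cV$ at angle $\pi/4$. Put $g=4\gamma n$ and $D=cn\min\{\gamma,1/\ell\}$. Apply Theorem~\ref{thm:sens} to $B=guu^\top+D\Pi$ and $x=\sqrt D\,z$. By \eqref{eq:pad}, the resulting neighbors have sketches
\[
\cA(S)=guu^\top+D\Pi,\qquad\cA(S')=g'u'u'^\top+\mu'\Pi,
\]
where $u'$ is the leading eigenvector of $guu^\top+Dzz^\top$. The angle between $u$ and $u'$ is
\[
\phi=\tfrac12\arctan(D/g)=\Omega(\min\{1,1/(\gamma\ell)\}).
\]
For a unit vector $w\in\cV$, let $P_w$ be the law of $\cM(gww^\top+D\Pi,\Gamma(S))$. This is the output law on $QS$, for every orthogonal $Q$ that commutes with $\Pi$ and has $Qu=w$. We check the two conditions of Lemma~\ref{lem:loc}.

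Let $w_1,w_2\in\cV$ be unit vectors at angle at most $\phi$. Choose a unit vector $w'\in\cV$ at angle exactly $\phi$ from both. Choose orthogonal $Q_1,Q_2$ commuting with $\Pi$, such that $Q_iu=w_i$ and $Q_iu'=w'$. The streams $Q_1S'$ and $Q_2S'$ have the same sketch and the same Gram matrix, and so the same output law. They are neighbors of $Q_1S$ and $Q_2S$, respectively. Hence $P_{w_1}$ and $P_{w_2}$ are linked.

Next, $\Sigma(S)=guu^\top+R$, where $R\succeq0$ and $\|R\|\le D+D/c\le g/2$. Thus $\GAP(S)\ge2\gamma$. The leading eigenvector $v$ of $\Sigma(S)$ satisfies $g\le g(v^\top u)^2+g/2$, so $(v^\top u)^2\ge1/2$. For $Q$ as above, the streams $QS$ and $(2ww^\top-I)QS$ both have output law $P_w$, and $\cM$ is $r$-accurate on both. By a union bound and \eqref{eq:refl}, $\sin(y,w)\le\sqrt2\,r$ with probability at least $1/2$ under $P_w$. Lemma~\ref{lem:loc} now gives $r=\Omega(\min\{1,\phi\nu\})=\Omega(\min\{1,\nu/(\gamma\ell)\})$.
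\end{proof}

\begin{proof}[\textbf{Proof (of Theorem~\ref{thm:iid})}]
Let $O$ be a uniformly random orthogonal matrix. By averaging, there is a fixed sample, with sketch $B$ of trace at most $n/2$, such that $y=\cM(OBO^\top)$ satisfies $\sin(y,Ov)\le r$ with probability at least $3/4$. Let $U$ be a subspace of dimension $\ell$ containing the range of $B$. Write $v=\alpha u+v_\perp$, where $u\in U$ is a unit vector and $v_\perp\perp U$.

Let $J$ be an orthogonal map that fixes $U$ pointwise. Replacing $O$ by $OJ$ changes neither its law nor the sketch. So with probability at least $1/2$, both $\sin(y,Ov)\le r$ and $\sin(y,OJv)\le r$.

If $\alpha^2<1/2$, choose $J$ with $Jv_\perp\perp v_\perp$. The lines through $v$ and $Jv$ then form an angle above $\pi/3$, so $r>1/2$ and we are done. Otherwise choose $J$ with $Jv_\perp=-v_\perp$. By \eqref{eq:refl}, $\sin(y,Ou)\le\sqrt2\,r$ with probability at least $1/2$.

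Let $U_0=U\cap u^\perp$. Fix the restriction of $O$ to $U_0$ at a value for which the conditional probability of this event is still at least $1/2$. Then $w=Ou$ is uniform on the unit sphere of $\cV=(OU_0)^\perp$, and the sketch $OBO^\top$ is a function $B_w$ of $w$. Let $P_w$ be the law of $\cM(B_w)$.

Suppose $w,w'$ are at angle $\theta\le c/\ell$. Then $B_{w'}=RB_wR^\top$, where $R$ is the plane rotation taking $w$ to $w'$. In particular $\|B_{w'}-B_w\|\le2\theta\|B\|\le cn/\ell$. On the range of $B_w$, the map $R$ equals $I+aw^\top$ with $a=w'-w$. Therefore
\[
B_{w'}-B_w=az^\top+za^\top,\qquad\text{where}\quad z=B_ww+\tfrac12(w^\top B_ww)\,a .
\]
This matrix has at most one positive and one negative eigenvalue. Hence $B_w+xx^\top=B_{w'}+x'x'^\top$ for some $x,x'$ of squared norm at most $cn/\ell$. By Theorem~\ref{thm:sens}, both $P_w$ and $P_{w'}$ are close to the law of $\cM(\Sh_\ell(B_w+xx^\top))$. Lemma~\ref{lem:loc} with $\phi=c/\ell$ completes the proof.
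\end{proof}

\section{Discussion}
We determined the accuracy of output perturbation for buffered and merged Frequent Directions, up to constant factors. An exact solver permits error $O(\nu/(\gamma n))$, while these solvers force error of order $\min\{1,\nu/(\gamma\ell)\}$. For the purposes of privacy, a sketch of rank $\ell$ is worth about $\ell$ records, whatever the length of the stream.

The bound is a statement about these solvers and not about small memory in general. Our construction needs at least two rows between consecutive shrinks, so it does not apply to $b=1$. Nor does it apply to mechanisms that change the shrink rule or read the data a second time.

The constant in Theorem~\ref{thm:sens} is moderate for the buffered solver. For arbitrary trees, Lemma~\ref{lem:kato} makes $\ell_0$ and $1/c$ astronomically large, and it would be interesting to know the true sensitivity of a balanced tree at practical values of $\ell$. Lemma~\ref{lem:loc} and the symmetry argument of Theorem~\ref{thm:worst} use little about Frequent Directions beyond one pair of neighbors, so they may be useful for other solvers that commute with rotations.

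\end{document}
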